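\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm,booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\opt}{C^{OPT}}
\newcommand{\Gini}{\operatorname{Gini}}

\title{The Exact Price of Pigou--Dalton Fairness\\ in Single-Commodity Routing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much total latency a fairness constraint can cost in single-commodity nonatomic routing. The answer is one formula. It holds for every scale-invariant unfairness measure that obeys the Pigou--Dalton transfer principle, every tolerance, and every class of standard latency functions containing the constants. The worst case is always approached on two parallel links. The formula singles out the average unfairness of Su et al., the ratio of mean to minimum latency. With arbitrary continuous nondecreasing latencies, every single-commodity network has a flow of average unfairness at most $1+\beta$ and cost at most $1+1/\beta$ times the optimum, and this is tight. In the same setting, a Pigou--Dalton constraint has a finite price if and only if it is implied by an average unfairness constraint with positive tolerance. For example, bounding the Gini index by $\beta\in(0,1)$ has price exactly $1/\beta$. With several commodities, the price of average fairness is unchanged if the constraint is pooled. If each commodity is constrained separately, we show that for fixed $\beta>0$ and polynomial latencies of degree $n\to\infty$ the price is asymptotic to $(\sqrt{1+\beta}-\sqrt\beta)^2\,n/\ln n$.
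\end{abstract}

\section{Introduction}
A Nash flow gives all users with the same source and destination the same latency, but its total latency can be far from optimal. An optimal flow can treat such users very differently. The constrained system optimum (CSO) problem \cite{JMSS} asks for a compromise: the cheapest flow whose unfairness is at most $1+\beta$.

To pose this problem, a planner must choose an unfairness measure. The usual choice is \emph{loaded unfairness}, the ratio of the largest to the smallest latency experienced. Su, Alanqary, Ferguson, Wu, Bayen, and Sastry \cite{Su} proposed \emph{average unfairness}, which replaces the largest latency by the mean. They showed that optimal flows are equally unfair under the two measures in the worst case, and that the CSO cost under the new measure is never larger and can be strictly smaller. They left open how large that cost can be.

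In this work, we ask: \emph{How expensive is fair routing?} The \emph{price of fairness} is the worst-case ratio of the CSO cost to the optimal cost. For single-commodity networks, we find it for all measures that satisfy the two usual axioms of inequality measurement: changing the unit of time has no effect, and a mean-preserving spread of latencies does not reduce unfairness. We call these measures \emph{admissible}. They include loaded unfairness, average unfairness, and the Gini index.

The proof uses a one-parameter family of convex programs that does not depend on the measure. We match each solution to a flow on two parallel links that is at least as inefficient and is also at least as unfair under every admissible measure.

Our contributions are the following.
\begin{enumerate}
\item We give the exact single-commodity price of every admissible measure, for every class of standard latency functions containing the constants. Networks of two links already give the full price (Theorem~\ref{thm:main}).
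\item We show that average unfairness governs the single-commodity price when latencies are unrestricted. The price of any admissible constraint is $1+1/b$, where $1+b$ is the infimum of average unfairness over the latency distributions that violate it (Theorem~\ref{thm:all}). The price is therefore $1+1/\beta$ for average unfairness, while for loaded unfairness it is infinite at every tolerance.
\item We treat average unfairness with several commodities. A pooled constraint has the single-commodity price (Proposition~\ref{prop:pooled}). For separate constraints and the classes in item~1, we find the exact price when each commodity is compared with its shortest path (Theorem~\ref{thm:multi}). When it is compared with its shortest \emph{used} path, as in \cite{Su}, this value is an upper bound, and it is asymptotically exact for polynomials of growing degree (Theorem~\ref{thm:asym}).
\end{enumerate}

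\subsection{Related Work}
\textbf{Unfairness measures and the constrained system optimum.}
The CSO problem is due to Jahn et al.\ \cite{JMSS}. The unfairness of unconstrained optimal flows is bounded in \cite{R02,CSS07,Su}. Basu et al.\ \cite{Basu} proved that the CSO problem under loaded unfairness is NP-hard. Jalota et al.\ \cite{Jalota} compute fair flows by interpolating between the equilibrium and system objectives, and evaluate them under several measures, including the Gini index. The experiments in \cite{Su} use this method. Example~\ref{ex:itap} shows that it can miss our guarantee by an unbounded factor. The term price of fairness comes from resource allocation \cite{BFT}, and our axioms come from the theory of income inequality \cite{Atkinson,MOA}.

\textbf{Price of anarchy, approximate equilibria, and tolls.}
Roughgarden \cite{R03} proved that two-link networks give the full price of anarchy. Theorem~\ref{thm:main} is a counterpart for fairness, and its edge-by-edge estimate follows the variational inequality method of \cite{CSS04}. The closest earlier results concern worst-case notions of fairness. Christodoulou, Koutsoupias, and Spirakis \cite{CKS} found the price of stability of approximate equilibria for polynomial latencies, with tight examples on two links. Bonifaci, Salek, and Sch\"afer \cite{BSS} and Fotakis, Kalimeris, and Lianeas \cite{FKL} studied tolls bounded by a multiple of the latency. Our formula for loaded unfairness is essentially the bound from this line of work, and we do not claim it as new. Cheng and Jiang \cite{CJ} compare the costs of approximate and exact equilibria. We know of no earlier tight bound on the CSO cost under average unfairness or the Gini index.

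Two of our constructions have precedents. Penalizing exactly the edges that exceed their optimal load is an idea used in \cite{FKL} for parallel-link and series-parallel networks. What we add is control of the whole latency distribution. Section~\ref{sec:multi} uses the SCALE strategy from Stackelberg routing \cite{R04,BHS}, with a separate fraction for each commodity chosen by a fixed point.

\section{Preliminaries}
We mostly follow the notation of \cite{Su}.

\subsection{The Model}
An \emph{instance} $(G,r,\ell)$ consists of a finite directed network $G=(V,E)$, latency functions $\ell_e$, and $k$ commodities. Commodity $i$ has a rate $r_i>0$ and a nonempty set $\cP_i$ of simple $s_i$-$t_i$ paths. All latency functions are nonnegative, continuous, and nondecreasing on $[0,\infty)$.

A \emph{flow} $f$ assigns amounts $f_P\ge0$ to paths, with $\sum_{P\in\cP_i}f_P=r_i$. A path is \emph{used} if $f_P>0$. We write $f_e$ for the load of edge $e$ and $\ell_P(f)=\sum_{e\in P}\ell_e(f_e)$. The costs are
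\[
C_i(f)=\sum_{P\in\cP_i}f_P\ell_P(f),\qquad C(f)=\sum_iC_i(f)=\sum_e f_e\ell_e(f_e).
\]
A latency function $\ell$ is \emph{standard} if $x\ell(x)$ is convex. A \emph{Pigou network} has one commodity and two parallel links, one of which has constant latency. For $n\ge1$, $\cL_n$ denotes the polynomials of degree at most $n$ with nonnegative coefficients, and $\cL_\infty=\bigcup_n\cL_n$.

\subsection{Nash and Optimal Flows}
An \emph{optimal flow} $f^\star$ minimizes $C$, and its cost is $\opt$. A \emph{Nash flow} $f^{NE}$ uses only shortest paths. The Nash flows are the minimizers of $\sum_e\int_0^{f_e}\ell_e(t)\,dt$ \cite{BMW}. Both kinds of flow exist by compactness.

\subsection{Unfairness}
By a \emph{distribution} we mean the law of a nonnegative random variable with finitely many values. The latency distribution $X_i(f)$ of commodity $i$ is that of $\ell_P(f)$ when $P\in\cP_i$ is drawn with probability $f_P/r_i$. We write $X\preceq Y$ if $\Ex\varphi(X)\le\Ex\varphi(Y)$ for all convex $\varphi:\mathbb R\to\mathbb R$. Equivalently, $Y$ is a mean-preserving spread of $X$.

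\begin{definition}[Admissible measure]
A map $U$ from distributions to $[1,\infty]$ is \emph{admissible} if it equals $1$ on constants and satisfies the following.
\begin{enumerate}
\item Scale invariance: $U(aX)=U(X)$ for all $a>0$.
\item Pigou--Dalton principle: $X\preceq Y$ implies $U(X)\le U(Y)$.
\end{enumerate}
The unfairness of a flow is $U(f)=\max_iU(X_i(f))$.
\end{definition}

\begin{example}
With $0/0=1$, loaded unfairness, average unfairness, and the power means between them are
\[
U^L(X)=\frac{\max X}{\min X},\qquad U^A(X)=\frac{\Ex X}{\min X},\qquad U^{(q)}(X)=\frac{(\Ex X^q)^{1/q}}{\min X}\quad(q>1).
\]
They are admissible because $X\preceq Y$ implies $\Ex X=\Ex Y$, $\Ex X^q\le\Ex Y^q$, and $\min Y\le\min X\le\max X\le\max Y$.

The Gini index is $\Gini(X)=\Ex|X-X'|/(2\Ex X)$, where $X'$ is an independent copy of $X$ and $\Gini(0)=0$. The measure $1+\Gini$ is admissible because $|t-t'|$ is convex in each variable. The user equilibrium unfairness of \cite{Su} is not a function of the latency distribution, and we do not consider it.
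\end{example}

\begin{definition}[Price of fairness]
For a tolerance $\beta\ge0$, the CSO cost of an instance is $C^U(\beta)=\inf\{C(f): U(f)\le1+\beta\}$. The \emph{price of fairness} $\rho^U(\cL,\beta)$ is the supremum of $C^U(\beta)/\opt$ over all instances with latency functions in $\cL$. The supremum over single-commodity instances is $\rho_1^U(\cL,\beta)$.
\end{definition}

Throughout, $\theta=1+\beta$, and we abbreviate the superscripts $U^A$ and $U^L$ to $A$ and $L$. Nash flows always meet the constraint. For $U^A$ and $U^L$ the constraint defines a closed set of flows, so the infimum is attained. If $\opt=0$, then $f^\star$ meets the constraint and the ratio is $1$. We therefore assume $\opt>0$ when proving upper bounds.

We need one elementary fact about the order $\preceq$.

\begin{lemma}\label{lem:chord}
If $X$ takes values in $[a,b]$, $Y$ takes values in $\{a,b\}$, and $\Ex X=\Ex Y$, then $X\preceq Y$.
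\end{lemma}
\begin{proof}
Given a convex $\varphi$, let $\psi$ be an affine function that agrees with it at $a$ and $b$. Then $\Ex\varphi(X)\le\Ex\psi(X)=\Ex\psi(Y)=\Ex\varphi(Y)$.
\end{proof}

\section{Price Bounds and Comparisons}
\subsection{Price Bounds}
The latency class enters our results through a single function. We always assume that the class has a nonzero member.

\begin{definition}[Diversion ratio]
For $c\ge1$, the \emph{diversion ratio} of $\cL$ is
\begin{equation}\label{eq:sigma}
\sigma(c)=\inf\left\{\frac{x\ell(x)+c(y-x)\ell(y)}{y\ell(y)}:\ \ell\in\cL,\ 0\le x\le y,\ y\ell(y)>0\right\}.
\end{equation}
\end{definition}
The quotient is the fraction of a link's cost that remains after $y-x$ units are diverted to a road $c$ times as slow. The function $\sigma$ is nondecreasing and $1$-Lipschitz, takes values in $[0,1]$, and satisfies $\sigma(c)\le c\sigma(1)$. Under the next two assumptions, $1/\sigma(1)$ is the price of anarchy \cite{R03,CSS04}.

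\begin{assumption}\label{as:1}
Every function in $\cL$ is standard.
\end{assumption}
\begin{assumption}\label{as:2}
Every nonnegative constant function belongs to $\cL$.
\end{assumption}

Let $B_{c,\epsilon}$ equal $c$ with probability $\epsilon$ and $1$ otherwise. Define
\begin{align*}
R(c,\epsilon)&=\frac{1-\epsilon+c\epsilon}{(1-\epsilon)\sigma(c)+c\epsilon},\\
R^U(\cL,\beta)&=\sup\{R(c,\epsilon):\ c>1,\ 0<\epsilon<1,\ U(B_{c,\epsilon})>1+\beta\},
\end{align*}
where the supremum of the empty set is $1$.

\begin{theorem}\label{thm:main}
Let $\cL$ satisfy Assumptions~\ref{as:1} and~\ref{as:2}. For every admissible $U$ and every $\beta\ge0$,
\[
\rho_1^U(\cL,\beta)=R^U(\cL,\beta).
\]
The value is unchanged if only Pigou networks are allowed.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:upper} and~\ref{lem:lower} below.
\end{proof}

The upper bound needs neither assumption. Fix an instance with latency functions in $\cL$ and any number of commodities. Fix an optimal flow $f^\star$ and put $x_e=f^\star_e$. For $w\in[0,1]$, call a flow \emph{$w$-discounted} if it minimizes
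\[
\Phi_w(f)=\sum_{e}\left(w\int_0^{\min\{f_e,x_e\}}\ell_e(t)\,dt+\int_{x_e}^{\max\{f_e,x_e\}}\ell_e(t)\,dt\right).
\]
Thus latency is discounted by the factor $w$ as long as an edge is below its optimal load. The function $\Phi_w$ is convex, and the $1$-discounted flows are the Nash flows.

The next lemma is the main step. The same number $\epsilon$ controls both the spread of the latencies and the optimal cost.

\begin{lemma}\label{lem:key}
Let $f$ be $w$-discounted with $w>0$, and let $c=1/w$. There are $\epsilon\in[0,1]$ and $\pi_1,\dots,\pi_k\ge0$ such that the following hold, with $\Pi=\sum_ir_i\pi_i$.
\begin{enumerate}
\item Every $P\in\cP_i$ has $\ell_P(f)\ge\pi_i$, and every used $P\in\cP_i$ has $\ell_P(f)\le c\pi_i$.
\item $C(f)=(1-\epsilon+c\epsilon)\,\Pi$.
\item $\opt\ge((1-\epsilon)\sigma(c)+c\epsilon)\,\Pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $y_e=f_e$. Extend each $\ell_e$ to negative arguments by $\ell_e(0)$, so that $\Phi_w$ is a finite separable convex function of the load vector in $\mathbb R^E$. Since $y$ minimizes it over the polytope of feasible load vectors, it has a subgradient $p$ at $y$ such that
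\begin{equation}\label{eq:vi}
\sum_ep_e(g_e-y_e)\ge0\qquad\text{for every flow }g.
\end{equation}
The one-sided derivatives of $\Phi_w$ show that we can write
\[
p_e=(1-\tau_e+w\tau_e)\,\ell_e(y_e),\qquad\tau_e\in[0,1],
\]
with $\tau_e=1$ when $y_e<x_e$ and $\tau_e=0$ when $y_e>x_e$.

Let $\pi_i$ be the least $p$-length of a path in $\cP_i$. By \eqref{eq:vi}, every used path in $\cP_i$ has $p$-length $\pi_i$. Item~1 follows from $p_e\le\ell_e(y_e)\le cp_e$.

Split $C(f)$ into
\[
C_+=\sum_e(1-\tau_e)y_e\ell_e(y_e)\quad\text{and}\quad C_-=\sum_e\tau_ey_e\ell_e(y_e).
\]
Then $\Pi=\sum_ep_ey_e=C_++wC_-$. Hence there is $\epsilon\in[0,1]$ with $C_+=(1-\epsilon)\Pi$ and $C_-=c\epsilon\Pi$. This gives item~2.

For item~3, take $g=f^\star$ in \eqref{eq:vi} and multiply by $c$:
\begin{equation}\label{eq:exchange}
\sum_e\tau_e(x_e-y_e)\ell_e(y_e)\ \ge\ c\sum_e(1-\tau_e)(y_e-x_e)\ell_e(y_e).
\end{equation}
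Therefore
\begin{align*}
\opt&\ge\sum_e(1-\tau_e)x_e\ell_e(x_e)+\sum_e\tau_ex_e\ell_e(y_e)\\
&\ge\sum_e(1-\tau_e)\bigl[x_e\ell_e(x_e)+c(y_e-x_e)\ell_e(y_e)\bigr]+C_-\\
&\ge\sigma(c)\,C_++C_-.
\end{align*}
The first line holds because $\tau_e>0$ implies $x_e\ge y_e$. The second uses \eqref{eq:exchange}. The third uses \eqref{eq:sigma}, which applies because $\tau_e<1$ implies $x_e\le y_e$.
\end{proof}

\begin{lemma}\label{lem:ivt}
If $\opt<T<C(f^{NE})$, then for some $w\in(0,1]$ there is a $w$-discounted flow of cost $T$.
\end{lemma}
\begin{proof}
The set $Z$ of pairs $(w,f)$ such that $f$ is $w$-discounted is compact, since $\Phi_w(f)$ is jointly continuous. Let $W_\le$ and $W_\ge$ be the projections to $[0,1]$ of $Z\cap\{C\le T\}$ and $Z\cap\{C\ge T\}$. These sets are closed and cover $[0,1]$. We have $0\in W_\le$ because $\Phi_0(f^\star)=0$, and $1\in W_\ge$ because $f^{NE}$ is $1$-discounted. So they share a point $w$. The $w$-discounted flows form a convex set, and hence one of them has cost $T$.

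A $0$-discounted flow $f$ has $\ell_e(f_e)=0$ whenever $f_e>x_e$, so it costs at most $\opt$. Thus $w>0$.
\end{proof}

\begin{lemma}\label{lem:upper}
For every class $\cL$, every admissible $U$, and every $\beta\ge0$, we have $\rho_1^U(\cL,\beta)\le R^U(\cL,\beta)$.
\end{lemma}
\begin{proof}
Let $k=1$ and $\bar R=R^U(\cL,\beta)$. If $C(f^{NE})\le\bar R\,\opt$, the Nash flow suffices. Otherwise take any $T$ with $\bar R\,\opt<T<C(f^{NE})$. Let $f$ be the flow of cost $T$ from Lemma~\ref{lem:ivt}, and take $c,\epsilon,\pi_1$ from Lemma~\ref{lem:key}. Since $T>0$, we have $\pi_1>0$.

Suppose that $U(B_{c,\epsilon})>\theta$. Then $B_{c,\epsilon}$ is not constant, so $c>1$ and $0<\epsilon<1$. Items~2 and~3 give $T/\opt\le R(c,\epsilon)\le\bar R$, a contradiction. Hence $U(B_{c,\epsilon})\le\theta$.

By items~1 and~2, $X_1(f)/\pi_1$ takes values in $[1,c]$ and has the same mean as $B_{c,\epsilon}$. Lemma~\ref{lem:chord} and admissibility give $U(f)\le U(B_{c,\epsilon})\le\theta$. So $C^U(\beta)\le T$. Now let $T$ decrease to $\bar R\,\opt$.
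\end{proof}

\begin{remark}
The proof shows that when $k=1$, every discounted flow of cost above $R^U(\cL,\beta)\,\opt$ meets the constraint. This condition involves only edge loads. It therefore holds for every path decomposition, although unfairness in general depends on the decomposition \cite[Remark~2]{Su}.
\end{remark}

For the lower bound, unfairness need not be monotone in the traffic on the slow link. We show that it does not decrease along any change that lowers the cost.

\begin{lemma}\label{lem:lower}
Let $\cL$ satisfy Assumptions~\ref{as:1} and~\ref{as:2}, and let $U$ be admissible. The supremum of $C^U(\beta)/\opt$ over Pigou networks with latencies in $\cL$ is at least $R^U(\cL,\beta)$.
\end{lemma}
\begin{proof}
Fix $c>1$ and $0<\epsilon<1$ with $U(B_{c,\epsilon})>\theta$. If $\sigma(c)=1$, then $R(c,\epsilon)=1$ and there is nothing to show. Otherwise choose $\ell$ and $x<y$ for which the quotient in \eqref{eq:sigma} is some $s<1$.

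Route $r=y/(1-\epsilon)$ units over two links with latencies $\ell$ and $K=c\ell(y)$. Placing $u$ units on the first link costs
\[
F(u)=u\ell(u)+K(r-u)=r\ell(u)+(r-u)(K-\ell(u)).
\]
In particular,
\[
F(y)=r\ell(y)(1-\epsilon+c\epsilon)>r\ell(y)((1-\epsilon)s+c\epsilon)=F(x).
\]

We claim that every $u$ with $F(u)<F(y)$ violates the constraint. Since $F$ is convex and $F(x)<F(y)$, such a $u$ satisfies $u<y$. Let $Y_u$ be the latency distribution at $u$, divided by its mean. Its values lie in $\{r\ell(u)/F(u),\ rK/F(u)\}$. Clearly $rK/F(u)>rK/F(y)$. Also $r\ell(u)/F(u)\le r\ell(y)/F(y)$, because comparing factors gives
\[
\ell(y)F(u)-\ell(u)F(y)=\ell(y)(r-u)(K-\ell(u))-\ell(u)(r-y)(K-\ell(y))\ge0.
\]
By Lemma~\ref{lem:chord}, $Y_y\preceq Y_u$. Thus $U(Y_u)\ge U(Y_y)=U(B_{c,\epsilon})>\theta$, which proves the claim.

It follows that $C^U(\beta)/\opt\ge F(y)/F(x)$. This tends to $R(c,\epsilon)$ as $s\to\sigma(c)$.
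\end{proof}

Theorem~\ref{thm:main} answers the question of \cite{Su} for a single commodity.

\begin{corollary}\label{cor:AL}
Let $\cL$ satisfy Assumptions~\ref{as:1} and~\ref{as:2}, and let $\beta>0$. Then
\[
\rho_1^A(\cL,\beta)=\sup_{c>\theta}\frac{\theta(c-1)}{(c-\theta)\sigma(c)+\beta c}\le\frac{1+\beta}{\sigma(\theta)+\beta},
\qquad
\rho_1^L(\cL,\beta)=\frac1{\sigma(\theta)}.
\]
In particular, $\rho_1^A<\rho_1^L$ whenever $\rho_1^L>1$.
\end{corollary}
\begin{proof}
We have $R(c,\epsilon)=(1+t)/(\sigma(c)+t)$ with $t=c\epsilon/(1-\epsilon)$, which is nonincreasing in $\epsilon$. The distribution $B_{c,\epsilon}$ violates the average constraint exactly when $\epsilon>\beta/(c-1)$, which forces $c>\theta$ and $t>\beta$. It violates the loaded constraint exactly when $c>\theta$. In each case, let $\epsilon$ decrease to its infimum.
\end{proof}

\begin{example}[Polynomials]\label{ex:poly}
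Every $\ell\in\cL_n$ satisfies $\ell(ay)\ge a^n\ell(y)$ for $a\in[0,1]$, with equality for $x^n$. So the diversion ratio of $\cL_n$ is
\begin{equation}\label{eq:poly}
\sigma_n(c)=\min_{0\le a\le1}\{a^{n+1}+c(1-a)\}=c-n\Bigl(\frac c{n+1}\Bigr)^{1+1/n}\qquad(1\le c\le n+1),
\end{equation}
and $\sigma_n(c)=1$ for larger $c$. As $n\to\infty$, $\sigma_n(c)=c(\ln n+O(1))/n$ uniformly for bounded $c$.

For $n=1$ and $0<\beta<1$, Corollary~\ref{cor:AL} asks us to minimize $c-c^2/4+\beta c^2/(4(c-1))$ over $(\theta,2]$. The derivative is $(1-\frac c2)\bigl(1-\frac{\beta c}{2(c-1)^2}\bigr)$. Hence the minimizer is $c_\beta=1+(\beta+\sqrt{\beta^2+8\beta})/4$, and
\[
\rho_1^A(\cL_1,\beta)=\frac{4(1+\beta)}{c_\beta(c_\beta+2)}=\frac43-\frac{8\sqrt2}{9}\sqrt\beta+O(\beta).
\]
The loaded price $4/((1+\beta)(3-\beta))$, which agrees with \cite{CKS}, improves on $4/3$ by only $O(\beta)$.
\end{example}

\subsection{Comparisons}
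We now drop all restrictions on the latency functions, so that the price of anarchy is infinite. In this setting, the price of every admissible constraint is determined by average unfairness.

\begin{theorem}\label{thm:all}
Let $\cL$ be any class that contains $\cL_\infty$, such as the class of all latency functions. Let $U$ be admissible, let $\beta\ge0$, and put
\[
b=\inf\{U^A(X)-1:\ U(X)>1+\beta\}\in[0,\infty].
\]
Then $\rho_1^U(\cL,\beta)=1+1/b$. In particular, the price is finite if and only if there is $\beta'>0$ such that $U^A(X)\le1+\beta'$ implies $U(X)\le1+\beta$.
\end{theorem}
\begin{proof}
Suppose $U(B_{c,\epsilon})>\theta$, and let $m=1-\epsilon+c\epsilon$. Then $m=U^A(B_{c,\epsilon})\ge1+b$, so
\[
R(c,\epsilon)\le\frac m{c\epsilon}\le\frac m{m-1}\le1+\frac1b.
\]
Lemma~\ref{lem:upper} gives the upper bound.

The lower bound is trivial if $b=\infty$. Otherwise take $X$ with $U(X)>\theta$ and $m=U^A(X)<\infty$. Then $X$ is not constant, $\min X>0$, and $m>1$. Scale $X$ so that $\min X=1$. For $c>\max X$, put $\epsilon=(m-1)/(c-1)\in(0,1)$. Lemma~\ref{lem:chord} gives $X\preceq B_{c,\epsilon}$, so $U(B_{c,\epsilon})>\theta$.

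The class $\cL_\infty$ satisfies both assumptions, and its diversion ratio is identically zero by Example~\ref{ex:poly}. Lemma~\ref{lem:lower} therefore gives
\[
\rho_1^U(\cL,\beta)\ge\frac m{c\epsilon}=\frac{m}{m-1}\cdot\frac{c-1}c.
\]
Let $c\to\infty$, and then let $m\to1+b$.
\end{proof}

\begin{corollary}\label{cor:all}
Over single-commodity instances with arbitrary latency functions, the following hold.
\begin{enumerate}
\item The constraint $U^A\le1+\beta$ has price exactly $1+1/\beta$, for every $\beta>0$.
\item The constraint $\Gini\le\beta$ has price exactly $1/\beta$, for every $\beta\in(0,1)$.
\item The constraints $U^L\le1+\beta$ and $U^{(q)}\le1+\beta$ have infinite price, for every $\beta\ge0$ and $q>1$.
\end{enumerate}
\end{corollary}
\begin{proof}
In item~1, $b=\beta$. For the other items, fix $m>1$ and consider $B=B_{c,\epsilon}$ with mean $m$ as $c\to\infty$, so that $\epsilon=(m-1)/(c-1)\to0$.

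For item~2, every nonzero $X$ satisfies
\[
\Gini(X)=1-\frac{\Ex\min\{X,X'\}}{\Ex X}\le1-\frac1{U^A(X)},
\]
while $\Gini(B)=(1-\epsilon)(1-1/m)\to1-1/m$. Hence $b=\beta/(1-\beta)$.

For item~3, $U^L(B)\ge U^{(q)}(B)\ge c\epsilon^{1/q}\to\infty$ for every $m>1$. Hence $b=0$.
\end{proof}

Thus the arithmetic mean is the highest power mean with a finite price. Table~\ref{tab} gives some values. Degree four is that of the latency functions commonly used for road traffic.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Latency class & Price of anarchy & Loaded, $\rho_1^L$ & Average, $\rho_1^A$\\
\midrule
$\cL_1$ & 1.33 & 1.29 & 1.13\\
$\cL_4$ & 2.15 & 2.08 & 1.54\\
All latency functions & $\infty$ & $\infty$ & 21\\
\bottomrule
\end{tabular}
\caption{Single-commodity prices at tolerance $\beta=0.05$, rounded.}
\label{tab}
\end{table}

The choice of the family $\Phi_w$ matters. The interpolated flows of \cite{Jalota} have no guarantee like that of Corollary~\ref{cor:all}.

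\begin{example}\label{ex:itap}
For $\alpha\in[0,1]$, the interpolated flow is the Nash flow for the perceived latencies $\ell_e(x)+\alpha x\ell_e'(x)$. Fix $\beta>0$. Route one unit over three parallel links with latencies $1$, $x^n$, and $(2nx)^N$, where $N\ge4\theta n$.

Let $\pi\in(0,1]$ be the perceived latency of the used links. The last two links are both used, and their true latencies are $\pi/(1+\alpha n)$ and $\pi/(1+\alpha N)$. The third link carries at most $1/(2n)$. So the cost is at least half the latency of the second link, and
\[
U^A\ge\frac{1+\alpha N}{2(1+\alpha n)}.
\]
This exceeds $\theta$ if $\alpha n\ge1$. If $\alpha n<1$, the second link has latency at least $1/2$: either the first link is used and $\pi=1$, or the second link carries at least $1-1/(2n)$.

Hence every interpolated flow with $U^A\le\theta$ costs at least $1/4$. In contrast, $C^A(\beta)\le(1+1/\beta)\opt\le(1+1/\beta)\sigma_n(1)$, which tends to $0$.
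\end{example}

\section{Multiple Commodities}\label{sec:multi}
Throughout this section, $\beta>0$. Let $d_i(f)$ be the least latency of a path in $\cP_i$, and let $d_i^+(f)\ge d_i(f)$ be the least latency of a used one.

For loaded unfairness, additional commodities do not raise the price: by Lemma~\ref{lem:key}, a $(1/\theta)$-discounted flow has $U^L\le\theta$ and $\sigma(\theta)C(f)\le\opt$. For average unfairness, the answer depends on whether the commodities share their tolerance.

\subsection{A Pooled Constraint}
Define the \emph{pooled} average unfairness by $U^\Sigma(f)=C(f)/\sum_ir_id_i^+(f)$, and let $\rho^\Sigma$ be its price over all instances.

\begin{proposition}\label{prop:pooled}
If $\cL$ satisfies Assumptions~\ref{as:1} and~\ref{as:2}, or contains $\cL_\infty$, then $\rho^\Sigma(\cL,\beta)=\rho_1^A(\cL,\beta)\le1+1/\beta$. The same holds with $d_i$ in place of $d_i^+$.
\end{proposition}
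\begin{proof}
Single-commodity instances give the lower bound. For the upper bound, let $\bar R=R^A(\cL,\beta)$. By Theorem~\ref{thm:main} and the proof of Theorem~\ref{thm:all}, $\bar R=\rho_1^A(\cL,\beta)\le1+1/\beta$.

As in Lemma~\ref{lem:upper}, it suffices to show that a $w$-discounted flow $f$ with $w>0$ and $C(f)>\bar R\,\opt$ meets the constraint. Apply Lemma~\ref{lem:key}. Since $C(f)>\opt$, we have $\epsilon<1$. If $1-\epsilon+c\epsilon>\theta$, then $U^A(B_{c,\epsilon})>\theta$ and $C(f)/\opt\le R(c,\epsilon)\le\bar R$, a contradiction. Hence $C(f)\le\theta\Pi\le\theta\sum_ir_id_i(f)$.
\end{proof}

\subsection{Separate Constraints}
With one constraint per commodity, a commodity that has only one route cannot pass its unused tolerance to the others. We first study the \emph{shortest-path} version of average unfairness,
\[
U^S(f)=\max_i\frac{C_i(f)}{r_id_i(f)}\ \ge\ U^A(f).
\]
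Its price $\rho^S$ satisfies $\rho^A\le\rho^S$. For $\rho\ge1$, put
\[
\kappa(\rho)=\Bigl(\sqrt{1+\beta}+\sqrt{\beta(1-1/\rho)}\Bigr)^2.
\]

Our lower bounds use the following \emph{two-source network}, whose graph appears in \cite[Fig.~4]{Su}. It has a \emph{main link} from $s_2$ to $t$, a \emph{bypass} from $s_1$ to $t$, and an edge of latency zero from $s_1$ to $s_2$. Commodity $i\in\{1,2\}$ travels from $s_i$ to $t$.

\begin{theorem}\label{thm:multi}
Let $\cL$ satisfy Assumptions~\ref{as:1} and~\ref{as:2}, and let $\beta>0$. If $\sigma(1)>0$, then $\rho^S(\cL,\beta)$ is the unique solution $\rho\ge1$ of
\[
\rho\,\sigma(\kappa(\rho))=1.
\]
If $\sigma(1)=0$, then $\rho^S(\cL,\beta)=\infty$. In both cases, two-source networks give the full price.
\end{theorem}
\begin{proof}
If $\sigma(1)>0$, the left side is continuous, strictly increasing, unbounded, and at most $1$ at $\rho=1$. If $\sigma(1)=0$, it is identically zero. Now apply Lemmas~\ref{lem:mupper} and~\ref{lem:mlower} below.
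\end{proof}

Both lemmas rest on one calculation. Let $\lambda=\rho\kappa(\rho)\ge1$ and $\chi(a)=a(1-a)/(a+\beta)$. For $0<a<1$, the Cauchy--Schwarz inequality gives
\[
\frac{\rho-a}{\chi(a)}=1+\frac{\rho\beta}a+\frac{(\rho-1)\theta}{1-a}\ge1+\Bigl(\sqrt{\rho\beta}+\sqrt{(\rho-1)\theta}\Bigr)^2=\lambda.
\]
Therefore
\begin{equation}\label{eq:chi}
a+\lambda\chi(a)\le\rho\qquad(0\le a\le1),
\end{equation}
and if $\rho>1$, equality holds for some $a\in(0,1)$.

\begin{lemma}\label{lem:mupper}
If $\rho\ge1$ and $\rho\,\sigma(\kappa(\rho))\ge1$, then every instance with latencies in $\cL$ has a flow $f$ with $U^S(f)\le\theta$ and $C(f)\le\rho\,\opt$.
\end{lemma}
\begin{proof}
Given $\alpha\in[0,1]^k$ and a flow $g$, define a flow $f$ by $f_P=\alpha_if_P^\star+(1-\alpha_i)g_P$ for $P\in\cP_i$. Put
\[
A_i=\sum_{P\in\cP_i}f_P^\star\ell_P(f),\qquad D_i=r_id_i(f),\qquad S_i=\beta D_i-\alpha_i(A_i-D_i).
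\]
Map $(\alpha,g)$ to the set of pairs $(\alpha',g')$ such that $g'$ is a flow on paths that are shortest under $f$, and each $\alpha_i'\in[0,1]$ maximizes $\alpha_i'S_i$. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(\alpha,g)$.

At the fixed point, $S_i<0$ would force $\alpha_i=0$ and hence $S_i\ge0$. So $S_i\ge0$, and
\[
C_i(f)=\alpha_iA_i+(1-\alpha_i)D_i\le\theta D_i.
\]
Thus $U^S(f)\le\theta$. Moreover, $S_i=0$ or $\alpha_i=1$. In both cases $(1-\alpha_i)D_i=\chi(\alpha_i)A_i$.

Let $x_{i,e}$ be the load of commodity $i$ on $e$ under $f^\star$. Write $x_e=f_e^\star$, $y_e=f_e$, and
\[
z_e=\sum_i(\alpha_i+\chi(\alpha_i))\,x_{i,e}\le x_e.
\]
Then $C(f)=\sum_i(\alpha_i+\chi(\alpha_i))A_i=\sum_ez_e\ell_e(y_e)$. Since also $C(f)=\sum_ey_e\ell_e(y_e)$,
\[
C(f)=\sum_e\bigl(\lambda z_e-(\lambda-1)y_e\bigr)\ell_e(y_e).
\]
It remains to bound each term by $\rho x_e\ell_e(x_e)$.

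If $y_e\ge x_e$, the term is at most $y_e\ell_e(y_e)-\lambda(y_e-x_e)\ell_e(y_e)$. The bound follows because \eqref{eq:sigma} gives
\[
\rho x_e\ell_e(x_e)+\lambda(y_e-x_e)\ell_e(y_e)\ge\rho\,\sigma(\kappa(\rho))\,y_e\ell_e(y_e)\ge y_e\ell_e(y_e).
\]
If $y_e<x_e$, use $y_e\ge\sum_i\alpha_ix_{i,e}$ and \eqref{eq:chi} to get
\[
\lambda z_e-(\lambda-1)y_e\le\sum_i(\alpha_i+\lambda\chi(\alpha_i))\,x_{i,e}\le\rho x_e.
\]
The bound follows because $0\le\ell_e(y_e)\le\ell_e(x_e)$.
\end{proof}

\begin{lemma}\label{lem:mlower}
Let $\cL$ satisfy Assumptions~\ref{as:1} and~\ref{as:2}. If $\rho>1$ and $\rho\,\sigma(\kappa(\rho))<1$, then some two-source network with latencies in $\cL$ has $C^S(\beta)>\rho\,\opt$.
\end{lemma}
\begin{proof}
By \eqref{eq:sigma}, there are $\ell\in\cL$ and $0\le x\le y$ with
\begin{equation}\label{eq:witness}
\rho x\ell(x)+\lambda(y-x)\ell(y)<y\ell(y).
\end{equation}
Since $\rho,\lambda\ge1$, we have $0<x<y$. Choose $a\in(0,1)$ with equality in \eqref{eq:chi}. Give the main link latency $\ell$ and the bypass the constant latency $K=(1+\beta/a)\ell(y)$. Set $r_1=(y-x)/(1-a)$ and $r_2=x$.

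If the main link has load $u$, the cost is the convex function $F(u)=u\ell(u)+K(x+r_1-u)$. Since $Kr_1=(y-x)\ell(y)/\chi(a)$, the choice of $a$ and \eqref{eq:witness} give
\[
F(y)-\rho F(x)=y\ell(y)-\rho x\ell(x)-(\rho-a)Kr_1>0.
\]
In particular $F(y)>F(x)$, so $F(u)\ge F(y)>\rho\,\opt$ for all $u\ge y$.

If $u<y$, then commodity~1 sends a fraction $a'>a$ of its traffic on the bypass. Its mean latency exceeds $d_1=\ell(u)$ by
\[
a'(K-\ell(u))>a(K-\ell(y))=\beta\ell(y)\ge\beta\ell(u),
\]
so the constraint is violated.
\end{proof}

At $\beta=0.05$, Theorem~\ref{thm:multi} gives $\rho^S\approx1.17$ for $\cL_1$ and $\rho^S\approx1.73$ for $\cL_4$. These are also upper bounds on $\rho^A$.

The network of Lemma~\ref{lem:mlower} gives no lower bound on $\rho^A$, since sending all of commodity~1 on the bypass has $U^A=1$. With steep latencies, we can make that option expensive.

\begin{theorem}\label{thm:asym}
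For fixed $\beta>0$, as $n\to\infty$,
\[
\rho^A(\cL_n,\beta)=(1+o(1))\bigl(\sqrt{1+\beta}-\sqrt\beta\bigr)^2\frac n{\ln n}.
\]
The lower bound holds with two commodities that share a destination.
\end{theorem}
\begin{proof}
Let $\bar\kappa=(\sqrt\theta+\sqrt\beta)^2$, so that the claimed constant is $1/\bar\kappa$. By Theorem~\ref{thm:multi}, $\rho_n=\rho^S(\cL_n,\beta)$ satisfies $\rho_n=1/\sigma_n(\kappa(\rho_n))$, where $1\le\kappa(\rho_n)\le\bar\kappa$. Example~\ref{ex:poly} shows that $\rho_n\to\infty$. Hence $\kappa(\rho_n)\to\bar\kappa$ and $\rho_n=(1+o(1))\,n/(\bar\kappa\ln n)$. This proves the upper bound.

For the lower bound, fix $a\in(0,1)$ and $\eta>0$. For large $n$, put
\[
\delta=\frac{\ln n}n,\quad\mu=\frac\delta{1-a},\quad K=1+\frac{\beta(1+\eta)}a,\quad r_1=(1+\eta)\mu,\quad r_2=1-\delta-\eta\mu.
\]
In the two-source network, let the main link have latency $u^n$ at load $u$, and let the bypass have latency $K+(v/\mu)^n/n$ at load $v$. Then $u=1+a\mu-v$. Taking $v=\mu$ gives
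\[
\opt\le(1-\delta)^{n+1}+\mu(K+1/n)=(1+o(1))K\mu.
\]
We claim that every flow with $U^A\le\theta$ costs at least $1$ when $n$ is large. There are three cases.
\begin{enumerate}
\item If $v\le a\mu$, then $u\ge1$ and the main link alone costs at least $1$.
\item If $v=r_1$, then the bypass costs at least $r_1(1+\eta)^n/n$, which tends to infinity.
\item If $a\mu<v<r_1$, then commodity~1 uses both paths and $d_1^+=u^n<1$. The constraint is violated, since
\[
C_1(f)-r_1u^n\ge v(K-u^n)>a\mu(K-1)=\beta r_1>\beta r_1u^n.
\]
\end{enumerate}
Therefore
\[
\rho^A(\cL_n,\beta)\ge\frac{1-o(1)}{K\mu}=(1-o(1))\,\frac{a(1-a)}{a+\beta(1+\eta)}\cdot\frac n{\ln n}.
\]
Finally, let $\eta\to0$ and choose $a$ to minimize $1/\chi(a)=\beta/a+\theta/(1-a)$. The minimum is $\bar\kappa$.
\end{proof}

\section{Conclusion and Future Work}
For one commodity and any class of standard latency functions containing the constants, two-link networks determine the price of every admissible fairness constraint. With unrestricted latencies, that price is finite exactly when the constraint follows from an average unfairness constraint with positive tolerance. The bound $1+1/\beta$ for average unfairness extends to several commodities if they share their tolerance, and fails for two commodities if they do not.

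We have not determined the exact multi-commodity price $\rho^A(\cL_n,\beta)$ at a fixed degree. It lies between the values in Corollary~\ref{cor:AL} and Theorem~\ref{thm:multi}. It is also open whether an efficient algorithm can approximate the CSO cost of each instance within a factor better than the price of fairness.

\begin{thebibliography}{99}
\bibitem{Atkinson} A.~B. Atkinson. On the measurement of inequality. \emph{Journal of Economic Theory}, 2(3), 1970.
\bibitem{Basu} S.~Basu, G.~Yang, T.~Lianeas, E.~Nikolova, and Y.~Chen. Reconciling selfish routing with social good. In \emph{SAGT}, 2017. arXiv:1707.00208.
\bibitem{BMW} M.~Beckmann, C.~B. McGuire, and C.~B. Winsten. \emph{Studies in the Economics of Transportation}. Yale University Press, 1956.
\bibitem{BFT} D.~Bertsimas, V.~F. Farias, and N.~Trichakis. The price of fairness. \emph{Operations Research}, 59(1), 2011.
\bibitem{BHS} V.~Bonifaci, T.~Harks, and G.~Sch\"afer. Stackelberg routing in arbitrary networks. \emph{Mathematics of Operations Research}, 35(2), 2010.
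\bibitem{BSS} V.~Bonifaci, M.~Salek, and G.~Sch\"afer. Efficiency of restricted tolls in non-atomic network routing games. In \emph{SAGT}, 2011.
\bibitem{CJ} Y.~Cheng and T.~Jiang. How much can approximate equilibria change the social cost of selfish routing? arXiv:2611.01234, 2026.
\bibitem{CKS} G.~Christodoulou, E.~Koutsoupias, and P.~G. Spirakis. On the performance of approximate equilibria in congestion games. \emph{Algorithmica}, 61(1), 2011.
\bibitem{CSS04} J.~R. Correa, A.~S. Schulz, and N.~E. Stier-Moses. Selfish routing in capacitated networks. \emph{Mathematics of Operations Research}, 29(4), 2004.
\bibitem{CSS07} J.~R. Correa, A.~S. Schulz, and N.~E. Stier-Moses. Fast, fair, and efficient flows in networks. \emph{Operations Research}, 55(2), 2007.
\bibitem{FKL} D.~Fotakis, D.~Kalimeris, and T.~Lianeas. Improving selfish routing for risk-averse players. In \emph{WINE}, 2015.
\bibitem{JMSS} O.~Jahn, R.~H. M\"ohring, A.~S. Schulz, and N.~E. Stier-Moses. System-optimal routing of traffic flows with user constraints in networks with congestion. \emph{Operations Research}, 53(4), 2005.
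\bibitem{Jalota} D.~Jalota, K.~Solovey, M.~Tsao, S.~Zoepf, and M.~Pavone. Balancing fairness and efficiency in traffic routing via interpolated traffic assignment. \emph{Autonomous Agents and Multi-Agent Systems}, 37, 2023. arXiv:2104.00098.
\bibitem{MOA} A.~W. Marshall, I.~Olkin, and B.~C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Springer, 2nd edition, 2011.
\bibitem{R02} T.~Roughgarden. How unfair is optimal routing? In \emph{SODA}, 2002.
\bibitem{R03} T.~Roughgarden. The price of anarchy is independent of the network topology. \emph{Journal of Computer and System Sciences}, 67(2), 2003.
\bibitem{R04} T.~Roughgarden. Stackelberg scheduling strategies. \emph{SIAM Journal on Computing}, 33(2), 2004.
\bibitem{Su} P.-Y. Su, A.~Alanqary, B.~L. Ferguson, M.~Wu, A.~M. Bayen, and S.~Sastry. Average unfairness in routing games. arXiv:2601.16187, 2026.
\end{thebibliography}

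\end{document}
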